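\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bv}{\mathbf{v}}

\title{\textbf{On the sparsity limit for clustering networks\\ by graph moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks without node correspondence can be clustered using the traces of the first $J$ powers of their adjacency matrices, as proposed by Mukherjee, Sarkar and Lin. Their guarantee needs average degree $d\gg n^{1-1/J}$ on $n$ nodes. We determine how far this can be improved for fixed $J$, allowing arbitrary processing of the exact traces. For every $J\ge4$ we construct two graphons with different $4$-cycle densities that no rule based on the traces clusters asymptotically better than chance when $n^{\Omega(1)}\le d\ll n^{1/4}$. Non-backtracking walk counts cluster them whenever $d\to\infty$. The exponent is sharp: for $d\asymp n^\alpha$ with $\alpha>1/4$, $\alpha\ne1/3,1/2$, the traces separate any two bounded positive graphons that differ in a cycle density of length at most $J$. We also give a single pair of degree-corrected blockmodels whose threshold, among polynomially growing degrees, is $n^{1/J}$ for every even $J\ge4$. The lower bounds rest on a joint Gaussian approximation of the traces in total variation.
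\end{abstract}

\section{Introduction}

When the networks in a sample have unrelated node sets, one usually clusters them through summaries that ignore node labels. The algorithm NCLM of Mukherjee, Sarkar and Lin \cite{msl} uses a particularly cheap summary, the logarithms of the graph moments $\tr(A/n)^j$, $2\le j\le J$. Their Theorem 4.4 shows that this vector concentrates, with failure probability $JC_1\exp(-C_2n^2\rho^{2J})$ at edge density $\rho$. This tends to zero only if the average degree $d=n\rho$ is much larger than $n^{1-1/J}$, whereas the networks in their data analysis are very sparse. They also suggest that counts of non-backtracking walks may do better in sparse settings.

This leads to two questions. How sparse can the networks be before their moments stop carrying the cluster labels? And is there a real advantage in non-backtracking walks, or could one do equally well by combining the ordinary moments more cleverly?

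Suppose that two populations differ in the density of $k$-cycles. The cycles shift $\tr A^k$ by order $d^k$. For even $k$ the trace also counts walks around trees, and when the expected degrees vary from node to node, their number fluctuates on the scale $\sqrt n\,d^{k/2}$. The two scales meet at $d=n^{1/k}$. This comparison concerns one moment only. The same trees appear in all the even moments, so one might hope to cancel them. Moreover, the traces are integers, and a rule is free to use their last digits, about which a central limit theorem says nothing.

We show that, for explicit families of graphons and polynomially growing degrees, nothing of this kind works. Below $n^{1/k}$, the laws of the whole moment vector in the two populations merge in total variation. Taking $k=4$ gives a barrier at $d=n^{1/4}$ for every fixed $J\ge4$. Taking $k=J$ gives a simple example in which the number of moments has to reach $\log n/\log d$, the typical distance between two nodes, although counting $4$-cycles is enough.

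Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:frame} sets up the model. We state the main results in Section~\ref{sec:theory}, apply them to examples in Section~\ref{sec:ex}, and discuss their scope in Section~\ref{sec:disc}. The appendices contain the proofs.

\section{Related work}\label{sec:related}

Two lines of work are relevant: one on walks and cycles as network statistics, and one on local limit theorems.

Maugis, Olhede and Wolfe \cite{mow} show that closed walks of even length $k$ are dominated in expectation by trees when $d\ll n^{2/k}$, while closed non-backtracking walks are dominated by cycles. This result prompted the suggestion in \cite{msl}. It concerns means, and our results show that the moments stay informative well below $n^{2/k}$. Banerjee and Ma \cite{bm} test an Erd\H{o}s--R\'enyi model against a blockmodel using traces of the centered adjacency matrix. They observe that odd traces recover signed cycle counts at any diverging degree, while even traces carry extra noise. Their optimal test assumes $n^2\rho^3\to\infty$. Central limit theorems for subgraph counts and traces in inhomogeneous models appear in \cite{bcl,zz}, and testing by cycle counts is used in \cite{mns}. Dan \cite{dan} studies two-sample tests without node correspondence, including a model with eigenvalues of opposite signs in which triangles carry no signal. Our first example is a degree-corrected version of that model. We know of no earlier degree threshold below which all functions of the exact moments are shown to miss a difference in cycle densities.

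Local limit theorems for subgraph counts in dense Erd\H{o}s--R\'enyi graphs are proved in \cite{gk,berk,ss}, and jointly for several counts in \cite{ssz}. For sparse graphs, \cite{am} and \cite{chz} treat a single triangle or clique count. We need a joint statement in a sparse model with latent variables. We borrow the combination of decoupling and Taylor expansion from \cite{berk,ss}, and, like \cite{ssz}, we first pass to suitable integer coordinates. A related two-stage exposure of the edges is used in \cite{chz}. The new step is an induction on the number of edges shared by two closed walks, which covers all frequencies with one argument.

\section{A framework for clustering by moments}\label{sec:frame}

By a \emph{graphon} we mean a symmetric measurable function $S$ on the square of a probability space $(\Omega,\mu)$, bounded away from $0$ and $\infty$, with integral $1$. To sample a network, draw $\xi_1,\dots,\xi_n$ i.i.d.\ from $\mu$ and then, independently for $u<v$,
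\[
A_{uv}\mid\xi\sim\mathrm{Bernoulli}(\rho S(\xi_u,\xi_v)),\qquad d:=n\rho .
\]
Each network has its own latent variables. The graphons and $J$ are fixed as $n\to\infty$, and $\rho\sup S\le1$. The density of a graph $H$ is $t(H,S)=\E\prod_{uv\in E(H)}S(\xi_u,\xi_v)$, and $t_k(S)$ is the density of the $k$-cycle.

\subsection{Success and failure}

The feature vector of NCLM is
\[
g_J(A)=(\log m_2(A),\dots,\log m_J(A)),\qquad m_j(A)=\tr(A/n)^j,
\]
with $\log0=-\infty$. Let $\TV_J(S,S')$ be the total variation distance between its laws under $S$ and $S'$.

Suppose that $T$ networks are drawn from the equal mixture of $S$ and $S'$, with labels $z_i=\pm1$. Given all the feature vectors, the labels are independent, and their conditional means $\psi_i$ are i.i.d.\ with $\E|\psi_i|=\TV_J(S,S')$. Hence any rule that uses the features to decide whether two given networks belong together errs with probability at least
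\begin{equation}\label{eq:chance}
\tfrac12(1-\E|\psi_1\psi_2|)=\tfrac12\big(1-\TV_J(S,S')^2\big).
\end{equation}
This holds for every $T$, even if the graphons are known.

In the other direction, a real statistic \emph{separates} $S$ and $S'$ if the gap between its two means, divided by the sum of its two standard deviations, tends to infinity. For fixed $T$, with both populations represented, cutting its sorted values at the largest gap then recovers the clusters with probability tending to one. If some $m_k$ with $k\le J$ separates, then $\TV_J\to1$.

\subsection{Two conditions on a graphon}

The lower bounds need the different moments to fluctuate in different directions. Fix $r\ge0$ and $x=(x_0,\dots,x_r)\in\Omega^{r+1}$. For $j\ge\max(3,r+1)$ define the \emph{cycle function}
\[
\kappa_{j,r}(x)=S^{j-r}(x_0,x_r),
\]
where $S^\ell$ is the $\ell$-fold composition of the kernel $S$. For even $j\ge2r$ define the \emph{tree function}
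\[
\tau_{j,r}(x)=\sum_{(w,\bv)}\E\Big[\prod_{uv\in E(w)\setminus E(\bv)}S(\xi_u,\xi_v)\ \Big|\ \xi_{v_0}=x_0,\dots,\xi_{v_r}=x_r\Big].
\]
The sum runs, up to relabeling of nodes, over closed $j$-walks $w$ that trace a tree with $j/2$ edges, together with an ordered path $\bv=(v_0,\dots,v_r)$ in that tree. For instance, $\tau_{0,0}=1$, and $\tau_{2,0}$ is twice the degree function.

Call $S$ \emph{$J$-irregular} if, for each $r$, the tree functions with $j\le J$ are linearly independent in $L^2(\mu^{r+1})$. Call it \emph{$J$-nondegenerate} if this holds for the tree and cycle functions taken together. We use the following assumption.

\medskip\noindent\textbf{Condition (C).} For some fixed $a>0$ we have $n^a\le d\le n^{1-a}$. Either the graphon is $J$-nondegenerate, or it is $J$-irregular and $d^J=O(n)$.

\section{Theory}\label{sec:theory}

The theorems in this section are proved in Appendix~\ref{app:proofs}.

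\subsection{Upper bounds}

These follow from second moment calculations in the spirit of \cite{mow,bm}, and do not need Condition (C).

\begin{thm}\label{thm:upper}
Let $k\ge3$, $t_k(S)\ne t_k(S')$ and $d\to\infty$.
\begin{enumerate}
\item[(a)] The number of closed, cyclically non-backtracking $k$-walks separates $S$ and $S'$.
\item[(b)] If $k$ is odd, then $m_k$ separates them.
\item[(c)] If $k$ is even and $d^k/n\to\infty$, then $m_k$ separates them, provided that either they have the same tree densities, or $|\log(d^m/n)|\to\infty$ for each integer $m\in[k/2,k-1]$.
\end{enumerate}
\end{thm}

\subsection{Lower bounds}

Traces satisfy congruences, so we change coordinates. A closed walk is \emph{primitive} if it is not a repetition of a shorter one. Let $Y_j$ be the number of primitive closed $j$-walks, divided by $j$ for even $j$ and by $2j$ for odd $j$. We shall see that $Y_j$ is an integer. Since $\tr A^j$ counts the primitive closed walks whose length divides $j$, the vectors $(Y_2,\dots,Y_J)$ and $g_J(A)$ determine each other. Put
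\[
\sigma_j=d^{j/2}+\frac{d^j}{\sqrt n}+\mathbf 1\{j\text{ even}\}\sqrt n\,d^{j/2}.
\]

\begin{thm}[Gaussian approximation in total variation]\label{thm:llt}
Assume (C). Let $\Sigma_n$ be the covariance matrix of $(Y_j/\sigma_j)_{j=2}^J$, and let $\zeta_2,\dots,\zeta_J$ be i.i.d.\ uniform on $[0,1)$, independent of the network. Then the eigenvalues of $\Sigma_n$ are bounded away from $0$ and $\infty$ for large $n$, and the total variation distance between
\[
\Big(\frac{Y_j+\zeta_j-\E Y_j}{\sigma_j}\Big)_{j=2}^J\quad\text{and}\quad N(0,\Sigma_n)
\]
tends to zero.
\end{thm}

Rounding down recovers $Y_j$ from $Y_j+\zeta_j$, so the theorem describes the exact moments.

We now add communities to a base graphon $W$. For $b\in\R^m$ with $\sum|b_i|<1$, give each node an independent uniform label $z\in\{\pm1\}^m$ and set
\[
W_b\big((x,z),(x',z')\big)=W(x,x')\Big(1+\sum_{i=1}^m b_iz_iz_i'\Big).
\]
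Tree densities do not depend on $b$. Cycle densities are $t_j(W_b)=t_j(W)(1+p_j(b))$, where $p_j(b)=\sum_ib_i^j$.

\begin{thm}[The threshold]\label{thm:main}
Suppose that $p_j(b)=p_j(b')$ for all odd $j\in[3,J]$, but not for all even $j\in[4,J]$. Let $k$ be the largest $j\le J$ with $p_j(b)\ne p_j(b')$.
\begin{enumerate}
\item[(a)] If $W$ satisfies (C) and $d^k/n\to0$, then $\TV_J(W_b,W_{b'})\to0$.
\item[(b)] If $W$ satisfies (C) and $d^k\asymp n$, then $\TV_J(W_b,W_{b'})$ is bounded away from $0$ and $1$ for large $n$.
\item[(c)] If $d^k/n\to\infty$, then $\TV_J(W_b,W_{b'})\to1$.
\end{enumerate}
\end{thm}

In case (a), the bound \eqref{eq:chance} applies to NCLM with any distance, kernel or clustering step. By Theorem~\ref{thm:upper}(a), one non-backtracking count clusters the same networks consistently.

\section{Examples}\label{sec:ex}

The claims in this section are verified in Appendix~\ref{app:ex}.

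\subsection{A degree-corrected blockmodel}

Let $W^{\circ}(x,x')=xx'$, with $x$ uniform on $[1/2,3/2]$. This is a Chung--Lu model, and it is $J$-irregular for every $J$. We compare it with the four-block model
\[
S^{\circ}=xx'\big(1+\tfrac13z_1z_1'-\tfrac13z_2z_2'\big),
\]
which has one assortative and one disassortative binary trait.

\begin{cor}\label{cor:cl}
Let $J\ge4$ be even and $d\ge n^a$ for some $a>0$. Then $\TV_J(W^\circ,S^\circ)$ tends to $0$ if $d\ll n^{1/J}$, and to $1$ if $d\gg n^{1/J}$. The number of $4$-cycles separates the two models in both cases.
\end{cor}

For example, at $d=n^{1/21}$ the first twenty moments together are asymptotically useless for this pair.

\subsection{The worst case}

Let $y$ be uniform on $[0,1]$ and put
\[
W^*\big((x,y),(x',y')\big)=xx'\Big(1+2\sum_{i\ge1}4^{-i}\cos(\pi iy)\cos(\pi iy')\Big).
\]
This graphon is $J$-nondegenerate for every $J$.

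\begin{cor}\label{cor:quarter}
Fix $J\ge4$.
\begin{enumerate}
\item[(a)] There are $b,b'$ with $t_4(W^*_b)\ne t_4(W^*_{b'})$ such that $\TV_J(W^*_b,W^*_{b'})\to0$ whenever $n^a\le d\ll n^{1/4}$ for some $a>0$.
\item[(b)] Let $d\asymp n^\alpha$ with $\alpha\in(1/4,1]\setminus\{1/3,1/2\}$. Then any two graphons with $t_k(S)\ne t_k(S')$ for some $k\in[3,J]$ are separated by $m_k$.
\end{enumerate}
\end{cor}

So, apart from two isolated exponents, the degree requirement $n^{1-1/J}$ can be lowered to $n^{1/4}$, and it cannot be lowered further. Part (b) is about a rule that uses one coordinate of $g_J$. We do not claim that the unweighted Euclidean distance of \cite{msl} attains it.

\begin{rem}\label{rem:res}
The exception at $\alpha=1/2$ is real, because a difference in trees can cancel a difference in cycles. For each $J\ge4$ there are two graphons with different $t_4$ and a sequence $d\asymp\sqrt n$ along which $\TV_J$ stays bounded away from $1$. We leave $\alpha=1/3$ open.
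\end{rem}

\section{Discussion}\label{sec:disc}

Odd graph moments detect differences in cycle densities at every diverging degree. Even moments need polynomially large degrees in our examples, and the other moments cannot repair this. Non-backtracking counts therefore contain information that the ordinary moments have lost, which confirms the suggestion made in \cite{msl}.

Our lower bounds assume that $J$ is fixed, that $d\ge n^a$, and that latent variables are drawn afresh for each network. They also need varying expected degrees. For a graphon with constant degree function the leading tree fluctuations vanish, and we expect smaller thresholds. That case and the case of growing $J$ are not covered here.

\appendix
\section{Proofs}\label{app:proofs}

Implied constants may depend on $J$, $a$, the graphons and other fixed parameters. They never depend on $n$ or on a frequency $\theta$.

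\subsection{Counting closed walks}

A closed $j$-walk is a sequence $w=(w_t)_{t\in\Z/j\Z}$ of nodes with $w_t\ne w_{t+1}$. Let $H_w$ be the graph it traces and $O_w$ the set of edges it uses an odd number of times. Then $O_w$ lies in the binary cycle space of $H_w$, $|O_w|\equiv j\pmod2$, and $H_w$ has at most $(j-|O_w|)/2$ other edges.

Write $e(H)$ for the number of edges of $H$ and $c(H)$ for the dimension of its cycle space. If $c(H_w)=1$ and $e(H_w)=j$, then $H_w$ is a $j$-cycle. If $H_1,H_2$ are connected and their intersection $H_0$ has $u\ge1$ components, then counting vertices and edges gives
\begin{equation}\label{eq:euler}
c(H_1\cup H_2)=c(H_1)+c(H_2)-c(H_0)+u-1.
\end{equation}

The \emph{type} of a tuple of walks is its class under relabeling of nodes. There are finitely many types with given lengths. If the union $H$ of the walks is connected, the \emph{weight} of the type is
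\[
n^{|V(H)|}\rho^{e(H)}=n^{1-c(H)}d^{e(H)}.
\]
Up to a constant, it bounds the expected number of tuples of this type in the network. We abbreviate $c=c(H)$ and $e=e(H)$, and write $H_i,O_i$ for the $i$th walk. Let $\beta=\max(n^{-1/2},d^{-3/2})$.

\begin{prop}\label{prop:tuple}
A tuple of $q\ge2$ closed walks of lengths $j_1,\dots,j_q\ge2$ with connected union has weight at most $\beta^{q-2}\prod_i\sigma_{j_i}$. A pair of overlapping closed $j$-walks with $O_1,O_2\neq\emptyset$ has weight at most $d^j+d^{2j}/n$.
\end{prop}

\begin{proof}
We have $d^{j_i}\le\sqrt n\,\sigma_{j_i}$ and $d^{(j_i-|O_i|)/2}\le\beta\sigma_{j_i}$. For odd $j_i$ the second bound uses $|O_i|\ge3$.

Choose a minimal set $I$ with $\bigcup_{i\in I}O_i=\bigcup_iO_i$. Each $O_i$, $i\in I$, has an edge lying in no other one. These sets are thus linearly independent, and $|I|\le c$. Also $e\le\sum_{i\in I}j_i+\sum_{i\notin I}(j_i-|O_i|)/2$. So the weight divided by $\prod\sigma_{j_i}$ is at most $n^{1-c+|I|/2}\beta^{q-|I|}$. If $2c-2\ge|I|$, this is at most $\beta^{q-2+2(c-|I|)}\le\beta^{q-2}$.

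Two cases remain. If $c=0$, all lengths are even and the ratio is at most $n^{1-q/2}$. If $c=1$ and, say, $I=\{1\}$, let $\ell$ be the length of the cycle. The first walk contributes a factor $d^{(j_1+\ell)/2}\le\min(\sqrt n,d^{\ell/2})\sigma_{j_1}$. The second contributes at most $n^{-1/2}\sigma_{j_2}$ if $j_2$ is even, and at most $d^{-\ell/2}\sigma_{j_2}$ if it is odd. Every other walk contributes at most $\beta\sigma_{j_i}$.

For the last claim, either $c=1$, so that $O_1=O_2$ and $e\le j$, or $c\ge2$ and $e\le2j$.
\end{proof}

The joint cumulant of the indicators that $q$ given walks are present vanishes unless their union is connected, and it is always $O(\rho^e)$. So Proposition~\ref{prop:tuple} bounds the joint cumulants of any closed walk counts of lengths $j_1,\dots,j_q$ by
\begin{equation}\label{eq:cum}
O\Big(\beta^{q-2}\prod_i\sigma_{j_i}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
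Walks around $k$-cycles have expected number $(t_k(S)+o(1))d^k$. Every other type of closed $k$-walk that does not trace a tree has weight at most $d^{k-1}+d^k/n=o(d^k)$.

(a) A cyclically non-backtracking walk traces a graph of minimum degree at least two, so no trees occur. For two overlapping such walks, either $c\ge2$ or both trace the same cycle. The variance is therefore $O(d^k+d^{2k}/n)=o(d^{2k})$.

(b) No trees occur, and by \eqref{eq:cum} the standard deviation of $\tr A^k$ is $O(\sigma_k)=o(d^k)$.

(c) Again $\sigma_k=o(d^k)$. The contribution of trees to the difference of the means is either zero or asymptotic to a nonzero multiple of $nd^e$ for some $1\le e\le k/2$. In the second case the hypothesis gives $|\log(nd^e/d^k)|\to\infty$. In both cases the means differ by $\Omega(d^k)$.
\end{proof}

We next define the scale of the fluctuations of $Y_j$ that involve at least $r$ edges:
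\[
s_{j,r}=d^{j/2}+\frac{d^{j-r/2}}{\sqrt n}+\mathbf 1\{j\text{ even},\ j\ge2r\}\sqrt n\,d^{(j-r)/2}.
\]
Thus $s_{j,0}=\sigma_j$. Let $\cR_r$ be the class of nonempty graphs with at least $r$ edges, other than trees with exactly $r$ edges. Isolated vertices are allowed, and a single vertex is a tree.

\begin{prop}\label{prop:pair}
Let $j>r\ge0$. If the intersection of two closed $j$-walks contains a member of $\cR_r$, then the pair has weight at most $s_{j,r+1}^2$.
\end{prop}

\begin{proof}
The intersection $H_0$ has at least $r$ edges, and at least $r+1$ if it is a tree.

If $c=0$, then $H_0$ is a tree. So $j$ is even, $j\ge2(r+1)$, and the weight is at most $nd^{j-r-1}$.

Let $c=1$, with cycle $C$. If $O_1=O_2$, then $e\le j$. Otherwise we may assume $O_1=C$ and $O_2=\emptyset$. If $C\subseteq H_2$, then again $e\le j$. If not, $H_2$ is a tree, and so is $H_0$ by \eqref{eq:euler}. Then $j$ is even, $j\ge2(r+1)$, and the weight is at most $d^{3j/2-r-1}$. This is the geometric mean of $d^{2j-r-1}/n$ and $nd^{j-r-1}$.

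If $c\ge2$, the weight is at most $d^{2j-r-1}/n$, unless $c=2$ and $e=2j-r$. In that case $H_0$ has exactly $r$ edges and each $O_i$ has $j>r$ edges, so $c(H_i)\ge c(H_0)+1$. By \eqref{eq:euler}, $H_0$ is a tree, which is a contradiction.
\end{proof}

\subsection{Polynomials in random signs}

For a polynomial $F=\sum_U\hat F(U)\prod_{u\in U}\omega_u$ in independent uniform signs, put $F[U]=2^{|U|}\hat F(U)$. We use hypercontractivity \cite[Theorem 9.21]{od}: if $F$ has degree at most $D$, then $\|F\|_q\le(q-1)^{D/2}\|F\|_2$ for $q\ge2$.

\begin{prop}\label{prop:cube}
For each $D$ there is $\delta\in(0,1)$ such that the following holds for all $\delta',K>0$ and all integers $q\ge1$. Let $F$ be real of degree at most $D$, and let $1\le m\le D$. Let $B_1,\dots,B_M$ be disjoint sets of coordinates, and let $\cU_i$ be a family of $m$-subsets of $B_i$. Suppose that each $i$ satisfies one of the following:
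\begin{enumerate}
\item[(i)] $\operatorname{dist}(F[U],2\pi\Z)\ge\delta'$ for some $U\in\cU_i$;
\item[(ii)] $\max_{U\in\cU_i}|F[U]|\le\delta$ and $\sum_{U\in\cU_i}F[U]^2\ge1$.
\end{enumerate}
Suppose also that
\begin{equation}\label{eq:rem}
\sum\Big\{\hat F(U)^2:\ U\notin\textstyle\bigcup_i\cU_i,\ |U\cap\bigcup_iB_i|\ge m\Big\}\le K/M.
\end{equation}
Then $|\E e^{\ii F}|\le CM^{-q}$, where $C$ depends only on $D,\delta',K,q$.
\end{prop}

\begin{proof}
We color some coordinates of each $B_i$ with $m$ colors. An $m$-set is \emph{rainbow} if it has one coordinate of each color. With $\omega'$ an independent copy of $\omega$, put
\[
f_i=\sum_{U\in\cU_i\text{ rainbow}}F[U]\prod_{u\in U}\frac{\omega_u-\omega'_u}{2}.
\]
We first choose the coloring so that $|\E e^{\ii f_i}|\le1-c_0$, where $c_0=c_0(D,\delta')\in(0,1)$.

In case (i), color only $U$, making it rainbow. Then $\E e^{\ii f_i}=1-2^{-m}(1-\cos F[U])$, as required.

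In case (ii), let $v$ be the sum of $F[U]^2$ over rainbow $U\in\cU_i$. A random coloring shows that $v\ge m^{-m}\ge\delta^2$ is possible, for small $\delta$. Uncolor coordinates one at a time for as long as $v\ge\delta^2$ can be maintained. If $m$ colored coordinates remain, then $v\le\delta^2$. If more remain, uncoloring a random one keeps on average at least a fraction $1/(m+1)$ of $v$, so $v\le(m+1)\delta^2$. Now $f_i$ has a symmetric law, $\E f_i^2=2^{-m}v$, and $\E f_i^4\le9^m(\E f_i^2)^2$. For small $\delta$, the Taylor bounds for the cosine give $0\le\E\cos f_i\le1-2^{-m-2}\delta^2$.

For $I\subseteq\{1,\dots,m\}$, let $\omega^I$ equal $\omega'$ on the colors in $I$ and $\omega$ elsewhere. Put $\Delta F=\sum_I(-1)^{|I|}F(\omega^I)$. One application of Cauchy--Schwarz for each color gives the decoupling inequality
\[
|\E e^{\ii F}|^{2^m}\le\E e^{\ii\Delta F}.
\]
The operator $\Delta$ annihilates monomials that miss a color. So $\Delta F=\sum_if_i+R$, where $R$ has degree at most $D$, and $\|R\|_2\le2^m\sqrt{K/M}$ by \eqref{eq:rem}. With $q'=2^{m+1}q$, Taylor's theorem gives
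\[
|\E e^{\ii\Delta F}|\le\sum_{t<q'}\Big|\E\Big[R^t\prod_ie^{\ii f_i}\Big]\Big|+\E|R|^{q'}.
\]
By hypercontractivity the last term is $O(M^{-q'/2})$, and $\|R^t\|_2=O(1)$. Write each $e^{\ii f_i}$ as its mean plus a centered variable of $L^2$ norm at most one, and expand the product. The $f_i$ use disjoint coordinates, so a product of more than $Dq'$ centered factors is orthogonal to $R^t$. The other products contribute $O((M+1)^{Dq'}(1-c_0)^{M-Dq'})$ in total. Taking $2^m$th roots finishes the proof.
\end{proof}

\subsection{The Gaussian approximation}

Assume (C) throughout this subsection.

\medskip\noindent\textbf{Parity.} Reversal is an involution on the rotation classes of primitive closed $j$-walks. A walk in a fixed class satisfies $w_{s-t}=w_t$ for some $s$ and all $t$. As $w_t\ne w_{t+1}$, the residue $s$ is not of the form $2t+1$. So there are no fixed classes for odd $j$, and $Y_j$ is an integer for every $j$. For $j=2m$, a walk in a fixed class goes $m$ steps out and retraces them. Let $Y_{2m}^\circ$ count the fixed classes. Then $Y_{2m}\equiv Y^\circ_{2m}\pmod2$, each fixed class traces at most $m$ edges, and a path with $m$ edges is traced by exactly one fixed class.

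\medskip\noindent\textbf{The host graph.} Take $\lceil n/2\rceil$ \emph{permanent} nodes and $2\lfloor n/2\rfloor$ \emph{optional} nodes. Sample a graph $G$ on all of them from $S$, with density $2\rho$. Attach an independent uniform sign to each edge and each optional node, and delete those with sign $-1$. We now let $Y_j$ refer to the surviving graph, and let $Y_0$ be its number of nodes.

The variable $Y_0$ is independent of $(G,\xi)$ and equals $n$ with probability $\asymp n^{-1/2}$. Given $Y_0=n$, the surviving graph has the law of our network. Given $G$, each $Y_j$ is a polynomial of degree at most $2J$ in the signs. Weights still bound expected counts in $G$, up to constants.

Let $\cJ=\{0,2,3,\dots,J\}$, and regard a node as a closed $0$-walk. The largest number of edges traced by a closed $j$-walk is $e_j$, where $e_0=0$, $e_2=1$, and $e_j=j$ for $j\ge3$. Let $\cJ_r$ be the set of $j\in\cJ$ with $e_j\ge r$, omitting $j=r$ when $r\ge3$.

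A set $U$ of signs determines a subgraph $Q_U$ of $G$, formed by its edges, their endpoints and its nodes. Let $N_j(Q)$ be the number of closed $j$-walks $w$ with $Q\subseteq H_w\subseteq G$. The indicator that $w$ survives is the product of $(1+\omega_u)/2$ over its signs, so
\begin{equation}\label{eq:coef}
0\le Y_j[U]\le N_j(Q_U).
\end{equation}

Fix $\epsilon\in(0,a/8)$, small in terms of $a$ and $J$. For each integer $2\le M\le n^\epsilon$, put $\gamma=M^{-4}$ and fix $M^4$ disjoint sets of $\lfloor\gamma n/2\rfloor$ permanent nodes. These are the \emph{cells} at each level $r\ge1$. The cells at level $0$ are chosen in the same way among the optional nodes. We identify a connected $r$-edge subgraph $Q$ of a level-$r$ cell with its set of $\max(r,1)$ signs. For a cell $V$ write $\Gamma=|V|^{r+1}(2\rho)^r\asymp\gamma^{r+1}nd^r$.

\begin{prop}\label{prop:good}
For each $\eta>0$ and all large $n$, with probability at least $1-\eta$ the pair $(G,\xi)$ has the following properties. They hold uniformly over $0\le r\le J$, all $M$ and all level-$r$ cells, with constants that may depend on $\eta$.
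\begin{enumerate}
\item[(G1)] If $e_j>r$, then $\sum_{Q\in\cR_r}N_j(Q)^2=O(s_{j,r+1}^2)$.
\item[(G2)] If $e_j>r$ and $Q$ is connected with $r$ edges, then $N_j(Q)\le n^{-a/4}s_{j,r+1}$.
\item[(G3)] Each cell contains $\Theta(\Gamma)$ paths with $r$ edges and, if $r\ge3$, $\Omega((\gamma d)^r)$ cycles of length $r$.
\item[(G4)] There are bounded functions $\phi_j$ on $\Omega^{r+1}$, not depending on $n$, such that for $i,j\in\cJ_r$,
\[
\frac{\sqrt{nd^r}}{\Gamma}\sum_{\bv}Y_i[\bv]\,\phi_j(\xi_{v_0},\dots,\xi_{v_r})=(\mathbf 1\{i=j\}+o(1))s_{i,r}+O(d^{i/2}).
\]
The sum is over the ordered $r$-edge paths of $G$ in the cell.
\end{enumerate}
\end{prop}

\begin{proof}
(G1) follows from Proposition~\ref{prop:pair} and Markov's inequality.

For (G2) with $r=0$, note that $\beta\sigma_j\le\beta\sqrt d\,s_{j,1}\le n^{-a/2}s_{j,1}$ and $\beta^{-2}\le n$. Proposition~\ref{prop:tuple} gives $\E\sum_vN_j(v)^q=O(n^{1-aq/2}s_{j,1}^q)$. Apply Markov's inequality with $q>4/a$.

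For $r\ge1$, write the adjacency matrix of $G$ as $A_G=P+Z$, with $P=\E[A_G\mid\xi]$. For independent edges with probabilities $O(d/n)$ and $d\ge\log n$, we have $\|Z\|_{\rm op}=O(\sqrt d)$ with probability $1-o(1)$ \cite[Theorem 5.2]{lr}. By Chernoff's bound, the absolute row sums of $A_G$ and $Z$ are $O(d)$ with probability $1-o(1)$. Hence every entry of
\[
A_G^\ell=Z^\ell+\sum_{t<\ell}Z^tPA_G^{\ell-1-t}
\]
is $O(d^{\ell/2}+d^\ell/n)$. Cut a walk at one traversal of each edge of $Q$. This leaves $r$ walks of total length $j-r$, with $O(1)$ choices for their lengths and endpoints. So $N_j(Q)=O(d^{(j-r)/2}+d^{j-r}/n)=O(d^{-1/2}s_{j,r+1})$.

For (G3) and (G4) we take a union bound over the $O(n^{5\epsilon})$ cells. By Chernoff's bound, all degrees within a cell are $\Theta(\gamma d)$, which gives the path count. The cycle count has mean $\Theta((\gamma d)^r)$ and, by Proposition~\ref{prop:tuple}, variance $O(d^r+d^{2r}/n)$. It falls below half its mean with probability $O(\gamma^{-2J}/d)$, which suffices for small $\epsilon$.

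For (G4), first take any bounded $\phi$. Up to the constant in the definition of $Y_i$, the coefficient $Y_i[\bv]$ counts the primitive walks $w$ in $G$ that contain $\bv$, with a factor $1/2$ for each sign outside $\bv$. In expectation, each further node therefore contributes a factor $n+O(1)$, and each further edge a factor $\rho S$. A type of pair $(w,\bv)$ thus contributes $(1+o(1))n^{1/2-c}d^{e-r/2}$, times a fixed integral, to the mean of the left side. Types other than $i$-cycles and trees with $i/2$ edges contribute $O(s_{i,r}/d)$. So the mean is
\[
C_{i,r}\frac{d^{i-r/2}}{\sqrt n}\langle\phi,\kappa_{i,r}\rangle+C'_{i,r}\sqrt n\,d^{(i-r)/2}\langle\phi,\tau_{i,r}\rangle+o(s_{i,r}).
\]
Here the constants are positive, undefined terms are omitted, and the inner product has weight $\prod_{t=1}^rS(x_{t-1},x_t)$.

If $S$ is $J$-nondegenerate, choose $\phi_j$ in the span of these bounded functions so that each of $C_{i,r}\langle\phi_j,\kappa_{i,r}\rangle$ and $C'_{i,r}\langle\phi_j,\tau_{i,r}\rangle$ equals $\mathbf 1\{i=j\}$. This gives the required mean. (For $i\in\{0,2\}$ there is no cycle function, but the first two terms of $s_{i,r}$ are $o(s_{i,r})$.) In the other case of (C), we have $d^{i-r/2}/\sqrt n=O(d^{i/2})$, so only the equations for the tree functions are needed.

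Finally, the sum in (G4) is a sum over walks $w$ with at least $r$ edges of $\mathbf 1\{H_w\subseteq G\}$ times a bounded function of the latent variables of $w$. Its standard deviation is $O(d^{r/2}s_{i,r})$. Indeed, if $i$ is odd or $i\ge2r$, it is $O(\sigma_i)$ by Proposition~\ref{prop:tuple} (or directly, for $i=0$). Otherwise every such walk has $O_w\ne\emptyset$, and the second part of that proposition applies. After normalization the standard deviation is $O(\gamma^{-r-1}n^{-1/2}s_{i,r})$. Chebyshev's inequality at level $s_{i,r}/\log n$ completes the proof.
\end{proof}

\begin{prop}\label{prop:decay}
On the event of Proposition~\ref{prop:good}, for all $\theta\in[-\pi,\pi]^{\cJ}$,
\[
\Big|\E\big[e^{\ii\sum_j\theta_jY_j}\,\big|\,G,\xi\big]\Big|=O\big((1+\Lambda)^{-J-1}\big),\qquad\Lambda:=\max_{j\in\cJ}|\theta_j|\sigma_j.
\]
\end{prop}

\begin{proof}
We may assume that $\Lambda$ exceeds a large constant. For even $j\ge4$ with $|\theta_j|>\pi/2$, set $h_j=1$ and $\vartheta_j=\theta_j\mp\pi\in[-\pi/2,\pi/2]$. For every other $j\in\cJ$ set $\vartheta_j=\theta_j$, and let all remaining $h_j$ be zero. Modulo $2\pi$, the sum $\sum\theta_jY_j$ equals
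\[
F=\sum_j\vartheta_jY_j+\pi\sum_mh_{2m}Y^\circ_{2m}.
\]

\emph{Step 1: choosing a level.} Put $L_0=\Lambda^{\epsilon/(J+1)}$ and $L_{r+1}=L_r^{1/(2J+3)}$. Since $\Lambda\le n^{J+1}$, all of these are at most $n^\epsilon$. Consider the statement
\[
(\mathrm H_r):\qquad|\vartheta_j|s_{j,r}\le L_r\text{ whenever }e_j\ge r,\quad\text{and}\quad h_{2m}=0\text{ whenever }m\ge r.
\]
It is vacuously true for $r=J+1$. It is false for $r=0$, since $\Lambda>L_0$. Choose $r$ such that $(\mathrm H_{r+1})$ holds and $(\mathrm H_r)$ fails. Let $L=L_{r+1}$ and $M=\lfloor L\rfloor$. Then
\begin{equation}\label{eq:slack}
\gamma^{r+1}L_r^2\ge L^2,\qquad\gamma^rL_r^2\ge L^6.
\end{equation}
We will apply Proposition~\ref{prop:cube}, with $D=2J$ and $m=\max(r,1)$, to $M$ of the level-$r$ cells. The set $B_i$ consists of the edges inside the $i$th cell, or of its nodes if $r=0$. The family $\cU_i$ consists of the connected $r$-edge subgraphs of that cell.

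\emph{Step 2: the remainder.} Let $F_+=\sum_{e_j>r}\vartheta_jY_j$. By $(\mathrm H_{r+1})$, the difference $F-F_+$ is a combination of survival indicators of connected graphs with at most $r$ edges. If such a graph has $m$ signs in $\bigcup B_i$, then it lies in one cell and has no other signs. So every $U$ in \eqref{eq:rem} satisfies $\hat F(U)=\hat F_+(U)$ and $Q_U\in\cR_r$.

Each $Q$ with $N_j(Q)>0$ arises from at most $2^J$ sets $U$. By \eqref{eq:coef}, (G1) and $(\mathrm H_{r+1})$,
\begin{equation}\label{eq:total}
\sum_{U:\,Q_U\in\cR_r}F_+[U]^2=O(L^2).
\end{equation}
Divide the $M^4$ cells into $M^3$ batches of size $M$. Each nonzero term of \eqref{eq:total} touches at most $J$ batches. So some batch is touched by terms of total size $O(L^2/M^3)=O(1/M)$. This batch satisfies \eqref{eq:rem}.

\emph{Step 3: the main terms.} If some $j\in\cJ$ has $e_j=r$, let $\vartheta_*=\vartheta_j$, and let $a_*(Q)$ be the contribution to $Y_j$ of the walks that trace exactly $Q$. Otherwise $r=2$, and we set both to zero. Let $a^\circ(Q)$ be the contribution to $Y_{2r}^\circ$ of the classes that trace exactly $Q$. For $Q\in\cU_i$,
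\[
F[Q]=F_+[Q]+\vartheta_*a_*(Q)+\pi h_{2r}a^\circ(Q).
\]
By (G2), $|F_+[Q]|\le Jn^{\epsilon-a/4}=o(1)$. As $a_*$ is bounded, we can fix $\delta_1\in(0,1)$ with $\delta_1a_*(Q)\le\delta/2$ for all $Q$. We check that every cell satisfies (i), with $\delta'=\delta_1/2$, or (ii). The subgraphs that we use exist by (G3).

Suppose that $h_{2r}=1$, so that $r\ge2$. A path $Q$ has $a_*(Q)=0$ and $a^\circ(Q)=1$. Thus $F[Q]=\pi+o(1)$, and (i) holds.

Suppose that $h_{2r}=0$ and $|\vartheta_*|\ge\delta_1$. Let $Q$ be a node, an edge or an $r$-cycle, according as $r=0$, $r=1$ or $r\ge3$. Then $a_*(Q)=1$, except for even $r\ge4$, where $a_*(Q)=2$ and $|\vartheta_*|\le\pi/2$. So $\delta_1\le|\vartheta_*a_*(Q)|\le\pi$, and (i) holds.

In the remaining case, $|F[Q]|\le\delta$ for all $Q\in\cU_i$. Since $(\mathrm H_r)$ fails, $|\vartheta_j|s_{j,r}>L_r$ for some $j$ with $e_j\ge r$. If $j=r\ge3$, then $s_{r,r}\le2d^{r/2}$. Summing over the $r$-cycles in the cell, and using (G3), \eqref{eq:total} and \eqref{eq:slack}, we get
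\[
\sum_QF[Q]^2\ge\sum_Q\big(\tfrac12\vartheta_r^2-F_+[Q]^2\big)\ge\Omega(\gamma^rL_r^2)-O(L^2)\ge1.
\]

Otherwise $j\in\cJ_r$, and we take $j$ to maximize $|\vartheta_j|s_{j,r}$ over $\cJ_r$. For a path $\bv$ we have $F[\bv]=\sum_{i\in\cJ_r}\vartheta_iY_i[\bv]$. Multiply (G4) by $\vartheta_i$ and sum over $i$. If $e_i>r$, then $|\vartheta_i|d^{i/2}\le L$. If $e_i=r$, then $i\in\{0,2\}$ and $d^{i/2}=o(s_{i,r})$. Hence
\[
\frac{\sqrt{nd^r}}{\Gamma}\Big|\sum_{\bv}F[\bv]\phi_j(\xi_{v_0},\dots,\xi_{v_r})\Big|\ge(1-o(1))L_r-O(L)\ge L_r/2.
\]
There are $O(\Gamma)$ paths. By Cauchy--Schwarz and \eqref{eq:slack},
\[
\sum_{\bv}F[\bv]^2=\Omega\Big(\frac{\Gamma L_r^2}{nd^r}\Big)=\Omega(L^2).
\]
Each path occurs at most twice in this sum, so (ii) holds.

Proposition~\ref{prop:cube} now gives $|\E[e^{\ii F}\mid G,\xi]|=O(M^{-q})$ for every fixed $q$. Since $M$ is at least a fixed positive power of $\Lambda$, the claim follows.
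\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:llt}]
By \eqref{eq:cum}, $\Sigma_n$ is bounded. It suffices to show that, along any subsequence with $\Sigma_n\to\Sigma$, the limit is nonsingular and the vector in the theorem converges to $N(0,\Sigma)$ in total variation. By \eqref{eq:cum}, all normalized cumulants of order at least three tend to zero. So the vector converges weakly to $N(0,\Sigma)$, by the method of moments (as in \cite{janson}).

Fix $\eta\in(0,1/2)$ and let $\mathcal G$ be the event of Proposition~\ref{prop:good}. It is independent of $Y_0$. Multiply the characteristic function in Proposition~\ref{prop:decay} by $e^{-\ii n\theta_0}$ and integrate over $\theta_0$. Since $\sigma_0\asymp\sqrt n$ and $Y_0=n$ has probability $\asymp n^{-1/2}$, we obtain
\begin{equation}\label{eq:dom}
\Big|\E\big[e^{\ii\sum_{j\ge2}\theta_jY_j}\,\big|\,\mathcal G,\ Y_0=n\big]\Big|=O\Big(\big(1+\max_{j\ge2}|\theta_j|\sigma_j\big)^{-J}\Big).
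\end{equation}

Let $\nu_n$ be the law of the vector in the theorem under this conditioning. It is within $\eta$ of the original law in total variation, and the $\nu_n$ are tight. Along a further subsequence they converge weakly to some $\nu$, which is within $\eta$ of $N(0,\Sigma)$ in total variation.

In the variables $\theta_j\sigma_j$, the bound \eqref{eq:dom} is integrable over $\R^{J-1}$. Thus $\nu$ has an integrable characteristic function, and hence a continuous density. The density of $\nu_n$ is a step function whose values are $\prod_{j\ge2}\sigma_j$ times the conditional point probabilities of $(Y_j)_{j\ge2}$. By Fourier inversion on $\Z^{J-1}$ and dominated convergence, it converges pointwise to the density of $\nu$. By Scheff\'e's lemma, $\nu_n\to\nu$ in total variation.

A singular Gaussian is at distance one from $\nu$, so $\Sigma$ is nonsingular. The original law is asymptotically within $2\eta$ of $N(0,\Sigma)$. As $\eta$ and the subsequence were arbitrary, the theorem follows.
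\end{proof}

\subsection{Comparing the two populations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B(z,z')=1+\sum b_iz_iz_i'$, so that $t(H,W_b)=t(H,W)t(H,B)$. The rows of $B$ have average one, and $B^\ell(z,z)=1+p_\ell(b)$ for every $z$. So $t(H,B)$ equals $1$ for a tree and $1+p_\ell(b)$ for a unicyclic graph with cycle length $\ell$. For an $i$-cycle and a $j$-cycle sharing one node it equals $(1+p_i(b))(1+p_j(b))$. In particular, (c) follows from Theorem~\ref{thm:upper}(c).

Now let $d^k=O(n)$. The tree functions of $W_b$ are those of $W$. Averaging a cycle function of $W_b$ over the labels gives a positive multiple of the corresponding function of $W$. So $W_b$ and $W_{b'}$ inherit (C), and Theorem~\ref{thm:llt} applies to both. It remains to compare the means and covariances of $(Y_j/\sigma_j)$. Call a length $\ell\in[3,J]$ \emph{bad} if $p_\ell(b)\ne p_\ell(b')$. Bad lengths are even and at most $k$.

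\emph{Means.} Walks of length $j$ with $c\ge2$ contribute $O(d^j/n)=o(\sigma_j)$. Any other type whose expected counts differ is unicyclic with a bad cycle length $\ell$. Its graph is bipartite, so $j$ is even, and its weight is at most $d^{(j+\ell)/2}\le\sigma_j\sqrt{d^k/n}$. The normalized means therefore differ by $O(\sqrt{d^k/n})+o(1)$. For $j=k$, the $k$-cycles make the difference $\Theta(d^k/\sigma_k)=\Theta(\sqrt{d^k/n})$.

\emph{Covariances.} Up to a constant factor, the covariance of $Y_i$ and $Y_j$ under $S$ is the sum, over overlapping pairs of primitive walks, of
\[
\rho^{e(H)}t(H,S)-\rho^{e(H_1)+e(H_2)}t(H_1,S)t(H_2,S).
\]
We claim that each type either contributes equally in the two models or has weight $o(\sigma_i\sigma_j)$.

If $c=0$, the contributions are equal. Suppose that $c=1$. The cycle has length $\ell\le J$, because either it lies in one walk or both walks trace trees. The contributions are equal unless $\ell$ is bad. In that case $i,j$ are even and $e\le(i+j+\ell)/2$, so the weight is at most $\sigma_i\sigma_jd^{k/2}/n=o(\sigma_i\sigma_j)$.

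If $c\ge2$, the weight is at most $\sigma_i\sigma_jn^{2-c}d^{e-i-j}$. This is negligible unless $c=2$ and $e=i+j$. By \eqref{eq:euler}, the walks are then two cycles sharing one node. Their contributions are equal unless one length, say $i$, is bad. Then $d^i=O(\sigma_i)$ and $d^j\le\sqrt n\,\sigma_j$, so the weight is $O(\sigma_i\sigma_j/\sqrt n)$. This proves the claim.

The two normalized covariance matrices thus differ by $o(1)$. By Theorem~\ref{thm:llt}, $\TV_J(W_b,W_{b'})$ is within $o(1)$ of the distance between $N(0,\Sigma_n)$ and a translate of it by a vector of length $\Theta(\sqrt{d^k/n})+o(1)$. The eigenvalues of $\Sigma_n$ are bounded above and below, so (a) and (b) follow.
\end{proof}

\section{Details of the examples}\label{app:ex}

\noindent\textbf{Irregularity of $W^\circ$.} The function $\tau_{j,r}$ is a polynomial in $x_0,\dots,x_r$ with nonnegative coefficients. Each of the $j/2-r$ tree edges outside the path has at most one end on the path, and in some trees all of them have one. So the degree is exactly $j/2-r$. Polynomials of distinct degrees are linearly independent on a box.

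\medskip\noindent\textbf{Nondegeneracy of $W^*$.} The factor in $y$ lies in $[1/3,5/3]$ and has row averages one. So $W^*$ has the same tree functions as $W^\circ$. With $\lambda=\E x^2$,
\[
\kappa_{j,r}=\lambda^{j-r-1}x_0x_r\Big(1+2\sum_{i\ge1}4^{-i(j-r)}\cos(\pi iy_0)\cos(\pi iy_r)\Big).
\]
Suppose that $\sum u_j\kappa_{j,r}+\sum u_j'\tau_{j,r}=0$. Integrate against $\cos(\pi iy_0)\cos(\pi iy_r)$ if $r\ge1$, and against $\cos(2\pi iy_0)$ if $r=0$. This shows that the polynomial $\sum_ju_jX^{j-r}$ vanishes at $X=\lambda4^{-i}$ for every $i\ge1$. So all $u_j$ vanish, and then so do all $u_j'$.

\begin{proof}[Proof of Corollary~\ref{cor:cl}]
Take $b=(1/3,-1/3)$ and $b'=(0,0)$. All odd power sums agree and all even ones differ, so $k=J$. When $d\ll n^{1/J}$, the second alternative of (C) holds. Apply Theorem~\ref{thm:main}. The last claim is Theorem~\ref{thm:upper}(a) with $k=4$.
\end{proof}

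\begin{proof}[Proof of Corollary~\ref{cor:quarter}]
(a) Take $b\in\R^{J-2}$ with distinct positive entries whose sum is less than one. The Jacobian of $(p_3,\dots,p_J)$ at $b$ is a Vandermonde matrix with rescaled rows and columns, so it is invertible. By the inverse function theorem, some nearby $b'$ changes $p_4$ and none of the other power sums in this list. Apply Theorem~\ref{thm:main}(a) with $k=4$.

(b) If $k$ is odd, use Theorem~\ref{thm:upper}(b). If $k$ is even, then $\alpha k>1$ and $\alpha m\ne1$ for every integer $m\ge2$. So Theorem~\ref{thm:upper}(c) applies.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:res}]
Let $S=W_b^*$, with $b$ as above. Define $S'$ in the same way, but with $x$ uniform on a slightly wider interval centered at $1$, so that $\lambda'>\lambda$. Both graphons are $J$-nondegenerate. Their cycle densities are $\lambda^j(1+p_j(b))$ and $\lambda'^j(1+p_j(b'))$, times a common factor. By the inverse function theorem we can choose $b'$ so that $t_j(S')=t_j(S)$ for $j\in[3,J]\setminus\{4\}$ and $t_4(S')<t_4(S)$.

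With $(n)_i$ denoting the falling factorial,
\[
\E\tr A^4=(n)_2\rho+2(n)_3\rho^2\lambda+(n)_4\rho^4t_4(S).
\]
Choose $\rho$ so that $(n-3)\rho^2=2(\lambda'-\lambda)/(t_4(S)-t_4(S'))$. Then $d\asymp\sqrt n$, and $Y_2,Y_3,Y_4$ have the same means in both models. For $j\ge5$ the $j$-cycles contribute equally. All other types have weight $O(d^{j-1})$, including trees, since $nd^{j/2}=O(d^{j-1})$ for $j\ge6$. As $\sigma_j=\Omega(d^{j-1})$, the normalized means differ by $O(1)$. By Theorem~\ref{thm:llt}, $\TV_J(S,S')$ stays bounded away from one.
\end{proof}

\end{document}
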